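# Counting the Fourier Feature Pairs Needed for Learned Independence Testing: An Exact Threshold and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (NeurIPS 2024) test independence with $D$ Fourier features per variable, applied to maps that are learned after the frequencies are drawn. Their consistency theorem gives Type II error $\mathcal O(m^{-1/2})$ on $m$ test points. It requires $D$ to grow at least like $\xi^{-2}$, where $\xi$ is the unknown Hilbert-Schmidt Independence Criterion (HSIC). We show that $D$ need not depend on $\xi$ at all. If each map has at most $d_s$ parameters, then $D=2d_s+2$ suffices with probability one for every learning rule, and the error decays exponentially. The value $D=2d_s$ does not suffice. In particular, learned bandwidths need exactly four features. We also determine how much signal survives in the worst case for Gaussian kernels, bounded data and linear maps with $p$ parameters in total. It is $\xi^{2D/(D-2p)+o(1)}$ for $2p<D\le4p$, and it jumps to $\xi^{2+o(1)}$ for $D>4p$.

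## 1 Introduction

Kernel independence tests detect nonlinear relations between random vectors without a parametric model. The standard statistic, HSIC [2], takes quadratic time. Random Fourier features [3, 4] reduce this to linear time, as long as their number $D$ stays bounded.

Ren et al. [1] make these features adaptive. They draw the frequencies, train two input maps against them, and test on held-out data with the same frequencies. Their consistency result [1, Theorem 3] requires a value of $D$ that diverges as the dependence weakens. It therefore certifies no single choice of $D$ against all alternatives, although their experiments succeed with as few as ten features.

One line of earlier work approximates the kernel uniformly [3, 5, 6]. This is the route taken in [1], and it permits arbitrary learning. However, the uniform error has order $D^{-1/2}$, so this route cannot remove the factor $\xi^{-2}$.

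A second line fixes the kernel before the frequencies are drawn. Analyticity then makes one random evaluation point sufficient [7, 8, 9]. For two-sample testing without tail conditions, Choi and Kim [10] show that the number of features must diverge, and they derive separation rates. Choi, Pandey and Sarkar [11] attain minimax rates in subquadratic time by fast kernel summation. These guarantees do not cover a map that depends on the frequencies. Such a map can move all the sampled frequencies onto zeros of the signal, as Sec. 3 shows.

Closest to our method are the dimension counts of Sontag [12] and the finite witness theorem of Amir et al. [13]. For families that are analytic or $\sigma$-subanalytic jointly in the parameter and the evaluation point, $p+1$ generic evaluations detect every nonzero member of a $p$-dimensional family. Applied to learned bandwidths, this would give $D=6$. It does not cover the merely Lipschitz families of [1], does not use the grid of feature pairs, and gives no bound on the size of the signal.

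In this paper, we find the exact number of features needed for consistency, together with the worst-case signal that a fixed number of features retains.

**Contributions.** 1) We replace the requirement of [1, Theorem 3] by $D\ge2d_s+2$. The conclusion holds with probability one, allows unbounded data, and gives exponentially small error. 2) We show that this threshold is exact. 3) For linear maps, we bound the retained signal by a power of HSIC, uniformly over the learned parameter. 4) We prove that the exponent is optimal, which reveals a second threshold at $D=4p$.

**Outline.** Sec. 2 describes the test. Sec. 3 shows how learning can erase the signal. Sec. 4 states the results, and Sec. 5 concludes. The theorems are proved in the Appendix.

## 2 Preliminaries and Notations

Let $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$. We test $\mathcal H_0:\mathbb P_{XY}=\mathbb P_X\mathbb P_Y$ against its negation $\mathcal H_1$. The variables are transformed by Borel maps $\mathcal T_{\theta_k},\mathcal T_{\theta_l}$ with values in $\mathbb R^{d_{\mathcal T_x}},\mathbb R^{d_{\mathcal T_y}}$, where $\theta=(\theta_k,\theta_l)\in\Theta=\Theta_k\times\Theta_l$. The number $D$ is even, and $M:=D/2$.

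**Assumptions.**

- (a) The sets $\Theta_k\subset\mathbb R^{d_k}$ and $\Theta_l\subset\mathbb R^{d_l}$ are bounded. We put $d_s:=\max\{d_k,d_l\}$ and $p:=d_k+d_l$.
- (b) There is a function $G$, with $\mathbf Ee^{cG(X)}<\infty$ for some $c>0$, such that $\|\mathcal T_{\theta_k}x\|\le G(x)$ and $\|\mathcal T_{\theta_k}x-\mathcal T_{\theta_k'}x\|\le G(x)\|\theta_k-\theta_k'\|$. The same holds for $Y$.
- (c) The frequencies $\omega_1,\dots,\omega_M$ and $\eta_1,\dots,\eta_M$ are independent, with densities $\pi_k$ and $\pi_l$ respectively.

The standing assumptions of [1, Sec. 4.1 and Appendix B] correspond to constant $G$ and injective maps. Gaussian kernels correspond to standard normal frequencies.

With $U=\mathcal T_{\theta_k}X$ and $V=\mathcal T_{\theta_l}Y$, define
$$F_\theta(\omega,\eta):=\mathbf Ee^{i(\omega^TU+\eta^TV)}-\mathbf Ee^{i\omega^TU}\,\mathbf Ee^{i\eta^TV},\qquad \xi(\theta):=\int|F_\theta|^2\pi_k\pi_l .$$
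Then $\xi(\theta)$ is the HSIC at $\theta$. The feature vector
$$\Lambda_k(x):=M^{-1/2}\big(\cos\omega_j^T\mathcal T_{\theta_k}x,\ \sin\omega_j^T\mathcal T_{\theta_k}x\big)_{j\le M}$$
has norm one, and $\Lambda_l(y)$ is defined likewise. Expanding the exponentials shows that the signal seen by the test is
$$\xi_\omega(\theta):=\|\mathrm{Cov}(\Lambda_k(X),\Lambda_l(Y))\|_F^2=\frac1{2M^2}\sum_{i,j}\big(|F_\theta(\omega_i,\eta_j)|^2+|F_\theta(\omega_i,-\eta_j)|^2\big).\tag{1}$$
This quantity is denoted $\mathbf E_Z\mathrm{HSIC}^{(u)}_\omega$ in [1].

A *learning rule* selects $\theta^*\in\Theta$ from the frequencies and the training data. Let $\widehat C$ be the empirical cross-covariance of the learned features on $m\ge2$ independent test points. The test rejects when $m\|\widehat C\|_F^2$ exceeds a threshold. We allow both thresholds of [1]: the exact null $(1-\alpha)$-quantile used in their theorem, and the gamma approximation used in their algorithm.

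In this notation, [1, Theorem 3] says that the Type II error is $\mathcal O(m^{-1/2})$ if $\xi_\omega(\theta^*)>0$. For maps with compact ranges, it says that this positivity holds with any constant probability when
$$D=\Omega\Big(\frac{d_{\mathcal T_x}+d_{\mathcal T_y}}{\xi(\theta^*)^2}\log\frac{\sigma_{\omega_k}\mathrm{diam}(\mathcal T_{\theta_k^*})+\sigma_{\omega_l}\mathrm{diam}(\mathcal T_{\theta_l^*})}{\xi(\theta^*)}\Big).\tag{2}$$
Here $\sigma^2_{\omega_k},\sigma^2_{\omega_l}$ are the second moments of the frequencies.

## 3 Revisiting the Role of the Sampled Frequencies

Condition (2) makes the features approximate the entire kernel. By Eq. (1), consistency needs only one sampled pair to avoid the zero set of $F_{\theta^*}$. The obstacle is that this set moves during training, and each parameter can cancel one frequency.

**Example.** Let $Y\sim\mathrm{Bernoulli}(1/2)$ and $X=Y\mathbf 1\in\mathbb R^{d_s}$. Use Gaussian kernels, leave $Y$ untransformed, and let $\mathcal T_\theta x=\mathrm{diag}(\theta)x$ with $\theta\in[1,\rho]^{d_s}$. For every $\theta$,
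$$\xi(\theta)=\tfrac14(1-e^{-\|\theta\|^2/2})(1-e^{-1/2})>0.03 .$$

**Proposition 1** (Necessity). *In this example, let $D\le2d_s$. With probability tending to one as $\rho\to\infty$, some $\theta\in[1,\rho]^{d_s}$ makes $\Lambda_k(X)$ constant, so that $\xi_\omega(\theta)=0$.*

*Proof.* The matrix $W$ with rows $\omega_j^T$ almost surely has a right inverse $W^+$. Let $\theta_0$ be the center of the cube, and pick $z\in2\pi\mathbb Z^M$ with $\|z-W\theta_0\|_\infty\le\pi$. The point $\theta=\theta_0+W^+(z-W\theta_0)$ lies in the cube once $\rho\ge1+2\pi\sqrt M\|W^+\|$. Since $W\theta=z$, we have $\Lambda_k(\mathbf 1)=\Lambda_k(0)$. $\square$

At this $\theta$, the features have the same joint law as under independence. A level-$\alpha$ test based on them has power at most $\alpha$ for every $m$. Hence any guarantee that makes no assumption on the learning rule, as in [1, Theorem 3], needs $D\ge2d_s+2$.

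## 4 Theoretical Results

We first show that this necessary condition is sufficient.

**Theorem 1** (Consistency). *Assume (a)–(c) and $\mathcal H_1$.*

*(i) If the maps are injective and $D\ge2d_s+2$, then almost surely $\xi_\omega(\theta)>0$ simultaneously for all $\theta\in\Theta$.*

*(ii) Without injectivity, if $D\ge2p+2$, then almost surely $\xi_\omega(\theta)>0$ simultaneously for all $\theta$ with $\xi(\theta)>0$.*

*(iii) For every learning rule, conditionally on the frequencies and $\theta^*$,*
$$\mathbb P(\text{Type II error})\le\exp\big(-m\,\xi_\omega(\theta^*)/72\big)\qquad\text{whenever } m\,\xi_\omega(\theta^*)\ge100/\alpha .$$

*In case (i) with $\Theta$ compact, $\min_\theta\xi_\omega(\theta)>0$ almost surely. The unconditional Type II error then tends to zero, even if $\theta^*$ changes with $m$.*

Consider the two methods implemented in [1]. LFHSIC-G learns one bandwidth per variable, so $D=4$ suffices in every dimension. LFHSIC-M learns one scale per coordinate, so $D=2\max\{d_x,d_y\}+2$ suffices. Both values are exact by Proposition 1. The theorem also covers sub-exponential data and the Laplace kernel, for which (2) can be infinite. Part (ii) covers ReLU networks with bounded weights. Part (iii) is a standard concentration argument in the spirit of [2].

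Next, we quantify the signal. A *linear family* consists of maps $x\mapsto A_{\theta_k}x$ and $y\mapsto B_{\theta_l}y$, where the matrices are invertible and Lipschitz in the parameter, and $\Theta$ is compact. This includes the classes of [1, Table 1] on compact parameter sets. Let $F$ denote $F_\theta$ for the identity maps, and put
$$a:=\max_{\|w\|\le1}|F(w)|,\qquad \xi_*:=\max_{\theta\in\Theta}\xi(\theta),\qquad \gamma:=\begin{cases}D/(D-2p),&2p<D\le4p,\\ 1,&D>4p.\end{cases}$$

**Theorem 2** (Uniform Signal Bound). *Fix a linear family, bounded frequency densities, $D>2p$, bounded sets containing $X$ and $Y$, and $\varepsilon,\delta\in(0,1)$. There is $a_0>0$ such that, for every distribution with $0<a\le a_0$, with probability at least $1-\delta$,*
$$a^{2\gamma+\varepsilon}\le\xi_\omega(\theta)\le a^{2-\varepsilon}\qquad\text{for all }\theta\in\Theta .$$
*For Gaussian kernels, there is also $\xi_0>0$ such that, for every distribution with $0<\xi_*\le\xi_0$, with probability at least $1-\delta$,*
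$$\min_{\theta\in\Theta}\xi_\omega(\theta)\ge\xi_*^{\,2\gamma+\varepsilon}.$$

**Theorem 3** (Optimality). *For every $p\ge1$ and every even $D>2p$, there are a linear family with $p$ parameters and Gaussian kernels, a constant $c>0$, and a sequence of uniformly bounded distributions with the following properties. Along the sequence, $\xi_*\to0$ and $a=\xi_*^{1+o(1)}$, and with probability at least $c$,*
$$\min_{\theta\in\Theta}\xi_\omega(\theta)\le\xi_*^{\,2\gamma-o(1)} .$$

Tab. 1 collects the three regimes.

Table 1: The worst case over linear families with $p$ parameters and Gaussian kernels.

| Number of features | Retained signal $\min_\theta\xi_\omega(\theta)$ |
|---|---|
| $D\le2p$ | $0$ |
| $2p<D\le4p$ | $\xi_*^{\,2D/(D-2p)+o(1)}$ |
| $D>4p$ | $\xi_*^{\,2+o(1)}$ |

The exponent falls from $4$ at $D=4p$ to $2$ at $D=4p+2$. The exponent $2$ already occurs for a fixed $\theta$ (Appendix D). So beyond the second threshold, reusing the frequencies after training costs nothing in the exponent. LFHSIC-G reaches this regime at $D=10$.

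These bounds also reduce the certified running time. In fixed dimension, the statistic costs $\mathcal O(mD^2)$ to evaluate. Under (2), this is of order at least $\xi_*^{-4}$ per observation. With Gaussian kernels and $D=4p+2$, Theorems 1 and 2 give any fixed power with $m=\xi_*^{-2-o(1)}$, and the entire testing phase takes time $\xi_*^{-2-o(1)}$.

## 5 Conclusion

The number of features that makes the learned Fourier test consistent is determined by the number of learned parameters. One more frequency than the larger parameter count is necessary and sufficient. For linear maps, $2p+1$ frequencies remove all polynomial loss caused by learning. Future work includes finding the exact exponent for each split of $p$ between the two variables.

## References

[1] Y. Ren, Y. Xia, H. Zhang, J. Guan, S. Zhou. Efficiently learning significant Fourier feature pairs for statistical independence testing. NeurIPS, 2024.

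[2] A. Gretton, O. Bousquet, A. Smola, B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. ALT, 2005.

[3] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[4] Q. Zhang, S. Filippi, A. Gretton, D. Sejdinovic. Large-scale kernel methods for independence testing. Statistics and Computing, 2018.

[5] D. J. Sutherland, J. Schneider. On the error of random Fourier features. UAI, 2015.

[6] B. K. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. NeurIPS, 2015.

[7] H. J. Bierens. A consistent conditional moment test of functional form. Econometrica, 1990.

[8] K. Chwialkowski, A. Ramdas, D. Sejdinovic, A. Gretton. Fast two-sample testing with analytic representations of probability measures. NeurIPS, 2015.

[9] W. Jitkrittum, Z. Szabó, A. Gretton. An adaptive test of independence with analytic kernel embeddings. ICML, 2017.

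[10] I. Choi, I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

[11] I. Choi, S. Pandey, P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

[12] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Science, 2002.

[13] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[14] B. Mityagin. The zero set of a real analytic function. Mathematical Notes, 2020.

[15] M. Klimek. Pluripotential Theory. Oxford University Press, 1991.

[16] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math., 1993.

[17] T. Ohsawa, K. Takegoshi. On the extension of $L^2$ holomorphic functions. Math. Z., 1987.

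[18] J.-P. Demailly. Regularization of closed positive currents and intersection theory. J. Algebraic Geometry, 1992.

[19] Y. Yomdin. Remez-type inequality for discrete sets. Israel J. Math., 2011.

[20] E. Bombieri. Algebraic values of meromorphic maps. Invent. Math., 1970.

# Appendix Organization

Appendix A collects the auxiliary results. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E discusses limitations.

## A Some Auxiliary Lemmas

### A.1 Zeros of Lipschitz Families

Call a set of pairs $(s,w)$ in a product of Euclidean spaces *thin in $w$* if countably many graphs $\{w_r=g(s,w_{-r})\}$ with $g$ Lipschitz cover it. Here $w_r$ is one coordinate of $w$, and $w_{-r}$ collects the others. By McShane's extension theorem, each $g$ may be taken to be globally defined.

The next lemma is a parametric version of the classical decomposition of a zero set by order of vanishing [14].

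**Lemma 1** (Thin Zero Sets). *Let $S$ be a subset of a Euclidean space, and let $f(s,w)$ be a complex function on a relatively open subset of $S\times\mathbb R^d$. Suppose that $f$ is smooth in $w$, and that $f$ and all its $w$-derivatives are locally Lipschitz in $(s,w)$. Then the set of $(s,w)$ such that $f(s,\cdot)$ has a zero of finite order at $w$ is thin in $w$.*

*Proof.* At such a point, take a nonvanishing derivative of least order and write it as $\partial_r\partial^\beta f$. For $h=\mathrm{Re}\,\partial^\beta f$ or $h=\mathrm{Im}\,\partial^\beta f$, the point lies in $Z_{h,r}:=\{h=0,\ \partial_rh\ne0\}$. There are countably many such sets.

Each point of $Z_{h,r}$ has a product neighborhood, a box in $w$, on which $h$ is $L$-Lipschitz and $|\partial_rh|\ge c>0$. Let $(s,w)$ and $(s',w')$ be zeros of $h$ in this neighborhood. Let $\tilde w$ be $w$ with its $r$-th coordinate replaced by $w_r'$. By the mean value theorem,
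$$c|w_r-w'_r|\le|h(s,\tilde w)|=|h(s,\tilde w)-h(s',w')|\le L\big(\|s-s'\|+\|w_{-r}-w'_{-r}\|\big).$$
So these zeros lie on a Lipschitz graph. Countably many such neighborhoods cover $Z_{h,r}$. $\square$

**Lemma 2** (Counting Constraints). *Let the vectors $w_1,\dots,w_N$ have a joint density, and let $\theta$ range over a subset of $\mathbb R^q$. Let $J\subset\{1,\dots,N\}$ with $|J|>q$. For $j\in J$, let $Z_j$ be a set of tuples $(\theta,w_1,\dots,w_j)$ that is thin in $w_j$. Then almost surely no $\theta$ satisfies $(\theta,w_1,\dots,w_j)\in Z_j$ for all $j\in J$.*

*Proof.* By countable additivity, we may replace each $Z_j$ by one graph. Let $n$ be the total dimension of $(w_1,\dots,w_N)$. Each graph determines one coordinate. Substituting in increasing order of $j$ expresses these $|J|$ coordinates as Lipschitz functions of $\theta$ and the other $n-|J|$ coordinates. The exceptional tuples therefore lie in a Lipschitz image of $\mathbb R^{q+n-|J|}$. This image is a null set in $\mathbb R^n$, because $q+n-|J|<n$. $\square$

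### A.2 Three Classical Results

Let $\mathbb B_r$ be the closed real ball of radius $r$ about the origin. Let $E^h$ be the $h$-neighborhood of a set $E\subset\mathbb R^d$.

**Fact 1** (Bernstein–Walsh inequality [15, Ch. 5]). If a polynomial $P$ of degree at most $N$ satisfies $|P|\le1$ on the real ball $w+\mathbb B_h$, then $|P(z)|\le\big(C_d\max\{1,\|z-w\|/h\}\big)^N$ for all $z\in\mathbb C^d$.

**Fact 2** (Tube bound [16]). If $Z\subset\mathbb R^d$ is the zero set of a nonzero real polynomial of degree at most $N$, then $\mathrm{vol}\big((Z\cap\mathbb B_r)^h\big)\le C_d\sum_{j=1}^d(Nh)^jr^{d-j}$.

**Fact 3** (Extension from a point [17, 18]). Let $\Omega\subset\mathbb C^d$ be an open ball. Let $\varphi$ be plurisubharmonic on $\Omega$, with $\varphi(z_0)=0$ for some $z_0\in\Omega$. Then there is a holomorphic $Q$ on $\Omega$ with $Q(z_0)=1$ and $\int_\Omega|Q|^2e^{-\varphi}\le C$, where $C$ depends only on $d$ and the radius.

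## B Proof of Theorem 1

We first check regularity, then count constraints, and finally bound the error.

**Step 1: Regularity.** By (b), $(U,V)$ has an exponential moment, so $F_\theta$ is real analytic in $w=(\omega,\eta)$. The derivatives of the characteristic function of $Z=(U,V)$ are $\mathbf E[(iZ)^\beta e^{iw^TZ}]$. For bounded $w$, the integrand is Lipschitz in $(\theta,w)$, with a constant that is polynomial in the two envelopes from (b) and hence integrable. So $F_\theta$ and all its $w$-derivatives are locally Lipschitz in $(\theta,w)$.

A nonzero real analytic function on a connected domain has only zeros of finite order. Lemma 1 therefore applies to $F_\theta$ and to its sections $F_\theta(\cdot,\eta)$ and $F_\theta(\omega,\cdot)$, whenever they are not identically zero. For a section, the frozen frequency is part of the parameter $s$.

**Step 2: Part (ii).** Suppose that $\xi(\theta)>0$ and $\xi_\omega(\theta)=0$. Then $F_\theta\not\equiv0$, and by Eq. (1) it vanishes at the $M$ points $w_j=(\omega_j,\eta_j)$. Since $M>p$, Lemmas 1 and 2 show that almost surely no such $\theta$ exists.

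**Step 3: Dead frequencies.** Now let the maps be injective. An injective Borel map has a Borel inverse on its range, so $\sigma(U)=\sigma(X)$ and $\sigma(V)=\sigma(Y)$. In particular, $F_\theta\not\equiv0$ for all $\theta$ under $\mathcal H_1$.

Call $\omega$ *dead* if $F_\theta(\omega,\cdot)\equiv0$. By uniqueness of Fourier transforms, this holds exactly when $\mathbf E[e^{i\omega^TU}\mid V]=\mathbf E[e^{i\omega^TU}\mid Y]$ is almost surely constant. Thus being dead depends on $\theta_k$ but not on $\theta_l$.

Fix $\theta_l^0\in\Theta_l$. For each $\theta_k$, some rational $\eta$ has $F_{\theta_k,\theta_l^0}(\cdot,\eta)\not\equiv0$, and every dead $\omega$ is a zero of this section. By Lemma 1 and a union over rational $\eta$, the set of pairs $(\theta_k,\omega)$ with $\omega$ dead is thin in $\omega$. Since $M>d_k$, Lemma 2 shows that almost surely, for every $\theta_k$, some $\omega_i$ is not dead. Symmetrically, almost surely, for every $\theta$, some $\eta_j$ has $F_\theta(\cdot,\eta_j)\not\equiv0$.

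**Step 4: Part (i).** Suppose that $\xi_\omega(\theta)=0$. After a finite union over the indices found in Step 3, we may assume that $F_\theta(\omega_1,\cdot)\not\equiv0$ and $F_\theta(\cdot,\eta_1)\not\equiv0$. Order the frequencies as
$$\eta_1,\ \omega_1,\dots,\omega_M,\ \eta_2,\dots,\eta_M .$$
By Eq. (1), each $\omega_i$ is a zero of $F_\theta(\cdot,\eta_1)$, and each $\eta_j$ with $j\ge2$ is a zero of $F_\theta(\omega_1,\cdot)$. These are $2M-1$ thin constraints, each involving only $\theta$ and earlier frequencies as parameters. Since $2M-1\ge2d_s+1>p$, Lemma 2 proves (i).

**Step 5: Part (iii).** Both thresholds are $(1-\alpha)$-quantiles of nonnegative laws with mean at most $4$. Indeed, the exact null mean is
$$\tfrac{m-1}m\,\mathrm{Tr}\,\mathrm{Cov}(\Lambda_k)\,\mathrm{Tr}\,\mathrm{Cov}(\Lambda_l)\le1,$$
and the gamma mean in [1, Eq. (15)] is at most $m^2/(m-1)^2\le4$. By Markov's inequality, the threshold is at most $4/\alpha$.

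Let $S$ be the sum of the norms of the errors of the three empirical means of $\Lambda_k\otimes\Lambda_l$, $\Lambda_k$ and $\Lambda_l$. All three are means of unit vectors. Hence $\|\widehat C-\mathrm{Cov}(\Lambda_k,\Lambda_l)\|_F\le S$ and $\mathbf ES\le3/\sqrt m$, and changing one observation changes $S$ by at most $6/m$. McDiarmid's inequality gives
$$\mathbb P(S\ge3/\sqrt m+t)\le e^{-mt^2/18}.$$
Write $\xi_\omega=\xi_\omega(\theta^*)$. When $m\xi_\omega\ge100/\alpha$, a Type II error forces
$$S\ge\sqrt{\xi_\omega}-2/\sqrt{\alpha m}\ge3/\sqrt m+\sqrt{\xi_\omega}/2 .$$
Taking $t=\sqrt{\xi_\omega}/2$ proves (iii).

If $\Theta$ is compact, continuity and (i) give $\kappa:=\min_\theta\xi_\omega(\theta)>0$ almost surely. The unconditional error is then at most $\mathbb P(m\kappa<100/\alpha)+\mathbf Ee^{-m\kappa/72}$, which tends to zero. $\square$

## C Proof of Theorem 2

We show that no $\theta$ moves all the points $w_j=(\omega_j,\eta_j)$ into the set where $|F|$ is small. Step 3 bounds neighborhoods of this set by its volume plus a tube, an idea of Yomdin [19]. Step 4 isolates the points where $F$ nearly vanishes to high order, by the $L^2$ method of Bombieri [20] and Demailly [18].

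Constants $C$ may depend on everything fixed in the theorem, but not on the distribution. All $o(1)$ terms are uniform as $a\to0$.

**Step 1: A net bound.** Put $d=d_x+d_y$ and $S_\theta=\mathrm{diag}(A_{\theta_k}^T,B_{\theta_l}^T)$, so that $F_\theta(w)=F(S_\theta w)$. Choose $r_0$ so that the event $\mathcal A=\{\max_j\|w_j\|\le r_0\}$ has probability at least $1-\delta/2$. Choose $r\ge1$ so that on $\mathcal A$ all points $S_\theta w_j$ lie in $\mathbb B_r$, and put $b=r+2$.

For $E\subset\mathbb B_r$, $0<h\le1$ and $1\le n\le M$, we have
$$\mathbb P\big(\mathcal A,\text{ and some }\theta\text{ puts at least }n\text{ of the points }S_\theta w_j\text{ in }E\big)\le Ch^{-p}\,\mathrm{vol}(E^h)^n.\tag{3}$$
Indeed, on $\mathcal A$, rounding $\theta$ to a suitable net of at most $Ch^{-p}$ points moves each $S_\theta w_j$ by at most $h$. At a fixed net point, the vectors $S_\theta w_j$ are independent and have densities at most $C$.

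**Step 2: Polynomial approximation.** The function $F$ is the Fourier transform of a signed measure of total variation at most $2$, supported in a fixed ball $\mathbb B_R$. Its Taylor polynomial $P_N$ of degree $N-1$ therefore satisfies
$$|F(z)-P_N(z)|\le2e^{R\|\mathrm{Im}\,z\|}(R\|z\|)^N/N!\qquad(z\in\mathbb C^d).\tag{4}$$
Let $K$ be the least positive integer with $2e^{Rb}(Rb)^K/K!\le a/2$. By Stirling's formula,
$$K\to\infty,\qquad a=K^{-(1+o(1))K},\qquad C^K=a^{-o(1)} .$$
Let $\Omega$ be the open complex ball of radius $b$. Since $|P_K|\le3a/2$ on $\mathbb B_1$, Fact 1 and Eq. (4) give
$$|F|\le C^Ka\ \text{ on }\Omega,\qquad |F(v)|\le a\,C^K(1+\|v\|)^K\ \text{ on }\mathbb R^d.\tag{5}$$
On $\mathcal A$, all the points $S_\theta(\omega_i,\pm\eta_j)$ are bounded. So Eqs. (1) and (5) prove the upper bound $\xi_\omega(\theta)\le a^{2-o(1)}$.

Eq. (4) has a further consequence. Whenever $t\ge K^{-CK}$, there is a polynomial $P$ of degree $\mathcal O(K)$ with $|F-P|\le t$ on $\Omega$. For such $t$ and $P$, put
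$$E=\{v\in\mathbb B_r:|F(v)|\le t\},\qquad Z=\{v\in\mathbb B_{r+1}:|P(v)|^2=9t^2\}.$$
We may assume that $E$ is nonempty, since otherwise the events considered below are empty. As $|P|\le2t$ on $E$, the real polynomial $|P|^2-9t^2$ is nonzero. Fact 2 gives
$$\mathrm{vol}(Z^{2h})\le CKh\qquad(0<h\le1/K).\tag{6}$$
Finally, fix $v_0\in\mathbb B_1$ with $|F(v_0)|=a$.

**Step 3: The case $M>p$.** Set
$$\tau=\frac{K^{-p/(M-p)}}{\log K},\qquad t=\frac a{10}\Big(\frac\tau{2eb}\Big)^K=a^{M/(M-p)+o(1)} .$$
We claim that for every unit vector $u$, the set $\{s\in[0,b]:|F(v_0+su)|\le4t\}$ has length less than $\tau$.

Otherwise it contains points $s_1<\dots<s_K$ with $|s_i-s_j|\ge|i-j|\tau/K$. The real function $g(s)=\mathrm{Re}\big(\overline{F(v_0)}F(v_0+su)\big)/a$ satisfies $g(0)=a$, $|g(s_i)|\le4t$ and $|g^{(K)}|\le2R^K$. Lagrange interpolation with remainder gives
$$a\le4t\sum_{i=1}^K\frac{(bK/\tau)^{K-1}}{(i-1)!\,(K-i)!}+\frac{2(Rb)^K}{K!}\le4t\Big(\frac{2eb}\tau\Big)^K+\frac a2=0.9\,a .$$
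This contradiction proves the claim. Polar coordinates about $v_0$ now give
$$\mathrm{vol}\{v\in\mathbb B_{r+1}:|F(v)|\le4t\}\le C\tau .$$

Take $h=\tau/K$ and $v\in E^h$. If $|P(v)|\le3t$, then $|F(v)|\le4t$. Otherwise the segment from $v$ to a nearest point of $E$ meets $Z$. By Eq. (6), $\mathrm{vol}(E^h)\le C\tau$.

By Eq. (3), the probability that $\mathcal A$ holds and some $\theta$ puts all $M$ points in $E$ is at most $CK^p\tau^{M-p}=o(1)$. On the rest of $\mathcal A$, Eq. (1) gives
$$\min_\theta\xi_\omega(\theta)\ge t^2/(2M^2)=a^{2M/(M-p)+o(1)} .$$

**Step 4: The case $M>2p$.** Put $\beta=\varepsilon/5$, and now take
$$t=aK^{-2\beta K},\qquad t'=aK^{-\beta K},\qquad h=K^{-(p+2)} .$$
Call $v\in E$ *flat* if $|F|\le t'$ on the complex ball of radius $h$ about $v$, and *steep* otherwise. If all $M\ge2p+1$ points $S_\theta w_j$ lie in $E$, then $p+1$ of them have the same type. We rule out each type.

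*Steep points.* Let $v$ be steep, and suppose that $|P|\le3t$ on $v+\mathbb B_h$. Fact 1 would give $|F|\le C^Kt<t'$ on the complex ball for large $K$, a contradiction. Since $|P(v)|\le2t$, it follows that $v\in Z^h$. By Eqs. (3) and (6), the probability that $\mathcal A$ holds and some $\theta$ produces $p+1$ steep points is at most
$$Ch^{-p}(Kh)^{p+1}=C/K .$$

*Flat points.* Put $\lambda=(d(p+2)+1)/\beta$. Apply Fact 3 at $v_0$ to the plurisubharmonic function $\varphi=(2\lambda/K)\log(|F|/a)$. By Eq. (5), $\varphi\le C$ on $\Omega$. We obtain a holomorphic $Q$ with
$$Q(v_0)=1,\qquad\int_\Omega|Q|^2e^{-\varphi}\le C,\qquad\int_\Omega|Q|^2\le C .$$
On the complex ball of radius $h$ about a flat point $v$, we have $e^{-\varphi}\ge K^{2\lambda\beta}$. The sub-mean inequality gives
$$|Q(v)|^2\le Ch^{-2d}K^{-2\lambda\beta}=C/K^2.\tag{7}$$

Suppose that, along some sequence of distributions with $a\to0$, the probability that some $\theta$ produces $p+1$ flat points stays above a positive constant. By Montel's theorem, along a subsequence $v_0$ converges and $Q$ converges locally uniformly on $\Omega$ to a holomorphic $Q_\infty$. This limit equals $1$ at the limit of $v_0$, so it is nonzero. By Eq. (7), for each $\zeta>0$, all flat points eventually lie in
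$$H_\zeta:=\{v\in\mathbb B_r:|Q_\infty(v)|\le\zeta\}.$$

Let $\mathcal E_\zeta$ be the event that some $\theta$ puts $p+1$ of the points $S_\theta w_j$ in $H_\zeta$. Since $\Theta$ is compact, $\mathcal E_\zeta$ decreases to $\mathcal E_0$ as $\zeta\downarrow0$. Because $S_\theta$ is invertible, every zero of $w\mapsto Q_\infty(S_\theta w)$ has finite order. Lemmas 1 and 2 give $\mathbb P(\mathcal E_0)=0$. Hence $\mathbb P(\mathcal E_\zeta)\to0$, which contradicts the supposition.

Both types are thus excluded on $\mathcal A$, outside an event of probability $o(1)$. What remains satisfies $\min_\theta\xi_\omega(\theta)\ge t^2/(2M^2)=a^{2+4\beta+o(1)}$. Together with Step 3, this proves the first assertion.

**Step 5: Gaussian kernels.** A standard normal $w$ satisfies $\mathbf E(1+\|w\|)^{2K}\le(CK)^K$. By Eq. (5),
$$\xi_*\le a^2(CK)^K=a^{1+o(1)}.\tag{8}$$
Moreover, $F$ is $2R$-Lipschitz, so $|F|\ge a/2$ within distance $a/(4R)$ of $v_0$. Hence $\xi_*\to0$ forces $a\to0$. The second assertion follows from Eq. (8) and the first assertion with $\varepsilon/2$. $\square$

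## D Proof of Theorem 3

We construct a signal with one zero of high order and many simple zeros. The parameter places $p$ frequencies on simple zeros and moves the others close to the zero of high order. Constants $c,C>0$ depend only on $p$ and $D$.

**Step 1: The distribution.** In this section $K$ is a large even integer, and $N=\lfloor K/\log K\rfloor$. Define
$$g(s)=\sin^K\!\Big(\frac sK\Big)\prod_{\nu=1}^N\sin\Big(\frac{s-\nu/N}K\Big)\sin\Big(\frac{s+\nu/N}K\Big).$$
Each sine factor is the Fourier transform of a complex measure of total variation one on $\{\pm1/K\}$. So $g$ is the transform of a finitely supported measure $\mu$ on $[-3,3]$ with $\|\mu\|\le1$. This measure is real, because $g$ is real and even.

Define $(Z,Y)$, with $Y\in\{\pm1\}$, by
$$\mathbb P(Z=z,Y=y)=\tfrac12\big(|\mu|(\{z\})+y\,\mu(\{z\})+(1-\|\mu\|)\mathbb 1_{z=0}\big).$$
Then $\mathbf E[Ye^{isZ}]=g(s)$ and $\mathbf EY=g(0)=0$.

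Let $X=Z\mathbf 1\in\mathbb R^{p+1}$ and $A_\theta=\mathrm{diag}(1,\theta_1,\dots,\theta_p)$ with $\theta\in[1,2]^p$. Leave $Y$ untransformed. Write $\omega_j=(c_j,u_j)\in\mathbb R\times\mathbb R^p$ and $s_j(\theta)=c_j+u_j^T\theta$. Then $F_\theta(\omega_j,\eta)=i\,g(s_j(\theta))\sin\eta$. Therefore
$$\xi_\omega(\theta)\le\max_jg(s_j(\theta))^2,\qquad|g(s)|\le|s|^K(1+|s|)^{2N}K^{-K}.\tag{9}$$

**Step 2: The size of HSIC.** The bound on $g$ gives $a\le C^KK^{-K}$. Also, $\xi(\theta)=\mathbf E[\sin^2\eta]\,\mathbf E[g(s)^2]$ with $s\sim\mathcal N(0,1+\|\theta\|^2)$. The interval $[\sqrt K,\sqrt K+1]$ has probability at least $e^{-CK}$, and on it
$$|g|\ge(2/\pi)^{K+2N}K^{-K/2-2N}\ge e^{-CK}K^{-K/2}.$$
Hence $\xi(\theta)\ge e^{-CK}K^{-K}$ for all $\theta$. Combined with Eq. (8), this shows that both $a$ and $\xi_*$ equal $K^{-(1+o(1))K}$.

At any fixed $\theta$, all $|s_j(\theta)|$ are at most $1$ with probability at least $c$. Eq. (9) then gives $\xi_\omega(\theta)\le\xi_*^{2-o(1)}$. This settles the case $D>4p$.

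**Step 3: Cancelling $p$ frequencies.** Now let $q=M-p\in\{1,\dots,p\}$. With probability at least $c$, each $(c_j,u_j)$ with $j\le p$ is so close to $(-1/4,e_j/2)$ that two properties hold. First, $s_j$ maps $[1,2]^p$ into $(0,1)$. Second, the matrix with rows $u_1^T,\dots,u_p^T$ and its inverse both have norm at most $3$.

Condition on such frequencies, and let
$$\mathcal G=\{\theta\in[1,2]^p:\ Ns_j(\theta)\in\mathbb Z\text{ for all }j\le p\}.$$
For $\theta\in\mathcal G$ and $j\le p$, we have $g(s_j(\theta))=0$. The set $\mathcal G$ is the part of a shifted lattice that lies in the cube. Its points are $1/(3N)$-separated, and for large $N$ every point of $[5/4,7/4]^p$ is within $C/N$ of it. In particular, $|\mathcal G|\asymp N^p$.

**Step 4: Shrinking the other frequencies.** Put $h=N^{-p/q}$. We claim that, with conditional probability at least $c$, some $\theta\in\mathcal G$ satisfies $|s_j(\theta)|\le Ch$ for all $j>p$.

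Suppose first that $q=p$. With probability at least $c$, the affine map $(s_{p+1},\dots,s_{2p})$ is $3$-Lipschitz and has a zero in $[5/4,7/4]^p$. A nearest point of $\mathcal G$ proves the claim.

Suppose next that $q<p$. Let $\mathcal E_\theta$ be the event that $|s_j(\theta)|\le h$ for all $j>p$, so that $\mathbb P(\mathcal E_\theta)\asymp h^q$. For $\theta\ne\theta'$, the event $\mathcal E_\theta\cap\mathcal E_{\theta'}$ requires $|u_j^T(\theta-\theta')|\le2h$ for each $j>p$. Given $u_j$, it also confines $c_j$ to an interval of length $2h$. Thus
$$\mathbb P(\mathcal E_\theta\cap\mathcal E_{\theta'})\le Ch^{2q}\|\theta-\theta'\|^{-q}.$$
At most $C(N\rho)^p$ other points of $\mathcal G$ lie within distance $\rho$ of $\theta$. Since $q<p$, summing over dyadic $\rho$ gives $\sum_{\theta'\ne\theta}\|\theta-\theta'\|^{-q}\le CN^p$.

As $N^ph^q=1$, the count $W=\sum_{\theta\in\mathcal G}\mathbb 1_{\mathcal E_\theta}$ satisfies $\mathbf EW\ge c$ and $\mathbf EW^2\le C$. The claim follows from $\mathbb P(W>0)\ge(\mathbf EW)^2/\mathbf EW^2$.

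For the parameter supplied by the claim, Eq. (9) yields
$$\xi_\omega(\theta)\le C^Kh^{2K}K^{-2K}=K^{-2(1+p/q-o(1))K}=\xi_*^{\,2M/(M-p)-o(1)} .$$
Since $M/(M-p)=\gamma$, the proof is complete. $\square$

## E Limitations

- Our requirement grows with the number of parameters. For a very large network and strong dependence, condition (2) can be the smaller one.
- A fixed $D$ costs observations. With its much larger $D$, the proof in [1] retains half of $\xi(\theta^*)$, which Theorem 3 rules out in the worst case for any fixed $D$.
- Theorem 2 concerns weak dependence in fixed dimension, and its constants are not explicit. It is sharp as a function of the total count $p$, but its exponent may be improvable when both maps are learned. For $2d_s<D\le2p$ we prove positivity only.
- The lower bounds concern guarantees valid for every learning rule. They do not assert that gradient ascent finds the unfavorable parameter.
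- We do not address the Type I error of the gamma approximation, and we report no experiments.
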